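# Stepsizes alone accelerate the primal-dual fixed point algorithm, with applications to image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f_1(Dx)+f_2(x)$ by the primal-dual fixed point algorithm PDFP²O, and ask how much can be gained by choosing its two stepsizes. When $f_2$ and $DD^T$ have condition numbers $\kappa$ and $\chi$, the known complexity is $O((\kappa+\chi)\log(1/\varepsilon))$. We prove that a decreasing schedule gives $O((\kappa+\sqrt{\kappa\chi})\log(1/\varepsilon))$ for every convex $f_1$, without momentum, averaging or restarts. For $\chi\ge\kappa$ this is optimal among first-order methods. For a least squares term $f_2$, cycles of long steps reduce the complexity to $\sqrt{\kappa\chi}+\kappa^{3/4}\chi^{1/4}$, up to a logarithm. The usual rank condition on $D$ is replaced by a growth condition that covers total variation, and its constant need not be known. The main tool is an equipartition inequality. It shows that quadratic growth of the dual objective gives the same rate as smoothness of $f_1$, and it also applies to the Chambolle–Pock and Condat–Vũ methods.

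**Mathematics Subject Classification.** 47H09, 65K10, 90C25

## 1 Introduction

This paper concerns the choice of stepsizes for the problem
$$\min_x\ F(x)=f_1(Dx)+f_2(x).\tag{1.1}$$
Here $f_1$ belongs to the class $\Gamma_0(\mathbb R^m)$ of proper lower semicontinuous convex functions, $f_2:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $D\neq0$ is linear. The main example in imaging is
$$\min_x\ \tfrac12\|Ax-b\|^2+f_1(Dx),\tag{1.2}$$
where $f_1\circ D$ is a total variation or sparsity penalty.

The algorithm PDFP²O of Chen, Huang and Zhang [2], also found in [3, 4], is the constant stepsize case of
$$\begin{cases}y_{n+1}=\operatorname{prox}_{\frac{\lambda_n}{\gamma_n}f_1^*}\Big(y_n+\frac{\lambda_n}{\gamma_n}D\big(x_n-\gamma_n\nabla f_2(x_n)-\gamma_nD^Ty_n\big)\Big),\\ x_{n+1}=x_n-\gamma_n\big(\nabla f_2(x_n)+D^Ty_{n+1}\big),\end{cases}\tag{1.3}$$
where $f_1^*$ is the conjugate of $f_1$. Suppose that $f_2$ is $\mu$-strongly convex and $D$ has full row rank. Put $\kappa=L/\mu$, and let $\chi$ be the condition number of $DD^T$. The analyses in [2, 5] recommend $\gamma_n$ of order $1/L$ and give $O((\kappa+\chi)\log(1/\varepsilon))$ iterations. The lower bound for first-order methods is $\Omega(\sqrt{\kappa\chi}\log(1/\varepsilon))$ products with $D$ and $D^T$ [6, 7].

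Wen, Yue, Tang and Peng [1] let both stepsizes vary and observed faster convergence in computed tomography (CT). Their bound, however, does not improve on the one for constant stepsizes. We prove that stepsizes can improve both terms of $\kappa+\chi$.

1. For all $f_1$ and $f_2$ as above, $O((\kappa+\sqrt{\kappa\chi})\log(1/\varepsilon))$ iterations of (1.3) suffice (Theorem 3.2).
2. For (1.2), $O(\sqrt{\kappa\chi}+\kappa^{3/4}\chi^{1/4})$ iterations suffice, and only $O(\sqrt{\kappa\chi})$ of them use $D$, $D^T$ or the proximity operator. Both counts hold up to a logarithm (Theorem 3.3). The first is optimal among periodic schedules with one dual update per period (Theorem 3.4).
3. Both results hold without a rank condition, with $\chi$ defined through the growth of the dual objective. The schedules do not depend on $\chi$.

The order $\sqrt{\kappa\chi}$ has been reached before by methods designed for it: with momentum and inner Chebyshev loops for affine constraints [7], and with a single accelerated loop [8]. Momentum is added to PDFP²O in [9], and restarted averaging under error bounds is studied in [10]. What is new here is that the iteration (1.3) itself is this fast for an arbitrary nonsmooth $f_1$. Decreasing stepsizes were known to give the sublinear rate $O(1/n^2)$ [11, 12]. For $D=I$, the best rate we know from stepsizes alone is the silver rate $\kappa^{0.786\ldots}$ of Bok and Altschuler [13], which builds on [14] and holds for all smooth strongly convex $f_2$. Our second result lowers this exponent to $3/4$ for least squares.

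Several ingredients come from earlier work. Polynomial stepsize cycles go back to Young [15], and ours are related to fast explicit diffusion [16]. Dual updates are skipped at random in [5, 17]. The exponent $3/4$ appears in [18], where an accelerated inner solver approximates a proximal step. Testing an inequality at averages of the iterates is a device from the analysis of subgradient methods [19]. The principle that damping in one variable spreads to another is known as hypocoercivity [20].

Section 2 gives the schedules and Section 3 analyzes them. Section 4 treats related algorithms. Section 5 applies the results to total variation, including CT problems that are not strongly convex.

## 2 Fixed point algorithms with dynamic stepsizes

We use two kinds of iteration of (1.3).

- A *full step of length* $\tau$ has $\gamma_n=\tau$ and $\lambda_n=\|D\|^{-2}$.
- A *primal step of length* $\gamma$ has $\gamma_n=\gamma$ and $\lambda_n=0$, which means $y_{n+1}=y_n$. It costs only one gradient, because $D^Ty_n$ is already known.

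**Remark 2.1.** In [1, 2] the dual variable is $v=(\gamma/\lambda)y$. When the stepsizes change, [1] keeps $v$, whereas (1.3) keeps $y$. The difference matters. Let $D=1$, $f_2(x)=\frac12(x-1)^2$ and $\lambda_n=\frac12$, and let $f_1$ be the indicator of $\{0\}$. The scheme of [1] gives
$$2x_{n+1}=v_{n+1}-v_n=(1-\gamma_n)x_n+\gamma_n-v_n/2 .$$
Convergence of $x_n$ to the solution $0$ therefore forces $\gamma_{n+1}-\gamma_n\to0$. The same holds with relaxation $\frac12$. So Theorem 3.3 of [1] needs a further hypothesis, and we do not use it.

Throughout, $C=2^{14}$. We have not tried to make this constant small. The first schedule halves the stepsize from stage to stage.

> **Algorithm 1 (decreasing stepsizes).**
> Initialization: choose $x_0,y_0$ and $\varepsilon\in(0,\frac12]$. Put $k_0=\lceil\log_2(1/\varepsilon)\rceil$.
> Stage $j=0,1,\dots$: from the current point, take $k_0\lceil C2^j\kappa\rceil$ full steps of length $\tau_j=2^{-j}/L$.

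The second schedule uses steps far longer than $2/L$. For an integer $K\ge2$, let
$$W_K(s)=\prod_{i=1}^{K-1}\Big(1-\frac{s}{\sin^2(i\pi/K)}\Big)^2,$$
and let $s_K\in(0,\sin^2(\pi/K))$ solve $W_K(s_K)=\frac12$.

Given $\tau>0$, put $K=\max\{2,\lceil\sqrt{2\tau L}\,\rceil\}$. A *$\tau$-cycle* consists of one full step of length $\tau$, followed by two primal steps of each of the lengths
$$\frac{\tau s_K}{\sin^2(i\pi/K)},\qquad i=1,\dots,K-1.\tag{2.1}$$
It has $2K-1\le3+3\sqrt{\tau L}$ iterations. For quadratic $f_2$ and in exact arithmetic, the order of the primal steps does not affect the result.

> **Algorithm 2 (cycles of long steps, for quadratic $f_2$).**
> Initialization: choose $x_0,y_0$ and $\varepsilon\in(0,\frac12]$. Put $k_1=\lceil\log_2(8\kappa^2/\varepsilon)\rceil$.
> Stage $j=0,1,\dots$: from the current point, run $(k_1+j)C2^j$ cycles with $\tau_j=2^{-j}/\mu$.

## 3 Convergence analysis

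No constant below depends on the dimension, and the proofs also hold in Hilbert spaces.

### 3.1 A general convergence theorem

Put $X=\operatorname{dom}f_2$, $Y=\operatorname{dom}f_1^*$ and
$$G(x,y)=f_2(x)+\langle Dx,y\rangle-f_1^*(y).$$
We assume that $G$ has a saddle point, with value $G^*$, and that $f_2$ is $\mu$-strongly convex. Lemma 3.1 and Theorem 3.1 do not use smoothness, and there $f_2$ may be any such function in $\Gamma_0(\mathbb R^d)$.

The error in the dual objective is
$$h(y)=G^*-\min_xG(x,y)=G^*+f_2^*(-D^Ty)+f_1^*(y)\ge0 .$$
The saddle points form the set $\{x^*\}\times Y^*$, where $Y^*=\{h=0\}$.

**Condition 3.1.** The numbers $\nu>0$ and $\delta\ge0$ satisfy
$$\tfrac\nu2\operatorname{dist}(y,Y^*)^2\le h(y)+\delta\qquad\text{for all }y\in Y.$$

From now on we write
$$\chi=\frac{\|D\|^2}{L\nu},\qquad \omega=\frac{\|D\|}{\sqrt{\mu\nu}}=\sqrt{\kappa\chi}.$$
After decreasing $\nu$ if necessary, we assume $\omega\ge1$.

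**Remark 3.1.** The function $f_2^*$ is $1/L$-strongly convex. If $D$ has full row rank, the condition therefore holds for every $f_1$, with $\delta=0$ and $\nu=\lambda_{\min}(DD^T)/L$. Then $\chi$ is the number used in Section 1. If $f_1$ is the indicator of a point, $h$ is constant along $\ker D^T$. The condition then holds for any $D$, with the smallest positive eigenvalue in place of $\lambda_{\min}$. Section 5 gives further examples.

**Definition 3.1.** Let $\mathcal Z$ be a vector space with a positive semidefinite symmetric bilinear form $[\cdot,\cdot]$ and associated seminorm $|\cdot|$. Let $J:\mathbb R^d\times\mathbb R^m\to\mathcal Z$ be linear, and let $\tau,\sigma>0$. Sequences $(z_k)_{k\ge0}$ in $\mathcal Z$ and $(w_k,y_k)_{k\ge1}$ in $X\times Y$ form a *$(\tau,\sigma)$-trajectory* if the following hold for all $k\ge1$.

- **(A1)** For all $(u,\eta)\in X\times Y$,
$$2\tau\big(G(w_k,\eta)-G(u,y_k)\big)\le|z_{k-1}-J(u,\eta)|^2-|z_k-J(u,\eta)|^2 .$$
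- **(A2)** For all $u$ and $\eta$, $\ |J(u,0)|\le\|u\|$ and $|J(0,\eta)|^2\le(\tau/\sigma)\|\eta\|^2$.
- **(A3)** $|z_k-J(x^*,y_k)|\le2\|w_k-x^*\|+3\|w_{k+1}-x^*\|$.

We measure the error by $e(z)=\inf_{y\in Y^*}|z-J(x^*,y)|$ and write $e_k=e(z_k)$.

Property (A1) is the usual source of $O(1/n)$ bounds for averaged iterates. At a saddle point, strong convexity turns it into
$$|z_k-J(x^*,y^*)|^2+\tau\mu\|w_k-x^*\|^2\le|z_{k-1}-J(x^*,y^*)|^2.\tag{3.1}$$
In particular, $e_k$ is nonincreasing.

Inequality (3.1) damps only the primal error. The next lemma bounds the oscillation of the whole trajectory when that error is small. Its proof compares the dual variable with its past and the primal variable with its future, so that all values of $G$ cancel.

**Lemma 3.1 (equipartition inequality).** *Consider a $(\tau,\sigma)$-trajectory. Let $y^*\in Y^*$, $E\ge|z_0-J(x^*,y^*)|^2$ and $n\ge1$. Put*
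$$\bar z=\frac1n\sum_{k=1}^nz_k,\qquad a_k=J(w_k-x^*,0),\qquad c_k=z_k-J(x^*,y_k).$$
*Then*
$$\frac2n\sum_{k=1}^n|z_k-\bar z|^2+|z_n-\bar z|^2\le E+\frac{4\sqrt E}{n}\sum_{k=1}^n\big(|a_k|+|c_k|\big).\tag{3.2}$$

*Proof.* For $1\le k\le n$, define the convex combinations
$$u_k=x^*+\frac1n\sum_{k<j\le n}(w_j-x^*)\in X,\qquad \eta_k=y^*+\frac1n\sum_{1\le i<k}(y_i-y^*)\in Y.$$
The function $G$ is convex in $x$ and concave in $y$, and $G(x^*,y_k)\le G^*\le G(w_k,y^*)$. Hence
$$G(w_k,\eta_k)-G^*\ge\frac1n\sum_{i<k}\big(G(w_k,y_i)-G^*\big),$$
$$G(u_k,y_k)-G^*\le\frac1n\sum_{j>k}\big(G(w_j,y_k)-G^*\big).$$
After summation over $k$, both right sides equal $\frac1n\sum_{i<j}(G(w_j,y_i)-G^*)$. Therefore
$$\sum_{k=1}^n\big(G(w_k,\eta_k)-G(u_k,y_k)\big)\ge0.\tag{3.3}$$

Write $\hat z_k=z_k-J(x^*,y^*)$. Then $J(0,y_k-y^*)=\hat z_k-c_k$, and the right side of (A1) at $(u_k,\eta_k)$ equals
$$|\hat z_{k-1}|^2-|\hat z_k|^2+\frac2n\Big[\hat z_k-\hat z_{k-1},\ \sum_{i<k}(\hat z_i-c_i)+\sum_{j>k}a_j\Big].$$
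Sum over $k$, exchange the order of summation, and use (3.3). This gives
$$0\le E-|\hat z_n|^2+\frac2n\sum_{i=1}^n[\hat z_i-c_i,\hat z_n-\hat z_i]+\frac2n\sum_{j=1}^n[a_j,\hat z_{j-1}-\hat z_0].$$
By (3.1), $|\hat z_k|\le\sqrt E$ for all $k$. So the terms containing $a_j$ or $c_i$ add up to at most the last term of (3.2). The remaining terms satisfy the identity
$$|\hat z_n|^2-\frac2n\sum_{i=1}^n[\hat z_i,\hat z_n-\hat z_i]=\frac2n\sum_{i=1}^n|z_i-\bar z|^2+|z_n-\bar z|^2+|\bar z-J(x^*,y^*)|^2 .$$
Dropping the last square proves (3.2). ∎

**Theorem 3.1.** *Assume Condition 3.1. Every $(\tau,\sigma)$-trajectory satisfies*
$$e_{k+n}^2\le\tfrac12\max\{e_k^2,\ \tau n\delta\}\qquad\text{for all }k\ge0\text{ and }n\ge C\max\Big\{\frac1{\tau\mu},\frac1{\sigma\nu}\Big\}.$$

*Proof.* A shifted trajectory is again a trajectory, so we may take $k=0$. Let $E>\max\{e_0^2,\tau n\delta\}$, and choose $y^*\in Y^*$ with $|z_0-J(x^*,y^*)|^2\le E$. Put $\alpha=C^{-1/2}=1/128$.

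*Step 1: the primal error is small on average.* By (3.1),
$$\sum_{k\ge1}\|w_k-x^*\|^2\le \frac{E}{\tau\mu}\le n\alpha^2E .$$
Cauchy–Schwarz, (A2) and (A3) give
$$\frac1n\sum_{k=1}^n|a_k|\le\alpha\sqrt E,\qquad\frac1n\sum_{k=1}^n|c_k|\le5\alpha\sqrt E.\tag{3.4}$$

*Step 2: the mean is close to a solution.* Let $\bar y=\frac1n\sum_{k=1}^ny_k$, and let $u$ minimize $G(\cdot,\bar y)$. Strong convexity gives
$$\tfrac\mu2\|u-x^*\|^2\le G(x^*,\bar y)-G(u,\bar y)\le h(\bar y).$$
Sum (A1) at $(u,y^*)$. Using $G(w_k,y^*)\ge G^*$, concavity in $y$ and (A2), we get
$$2\tau n\,h(\bar y)\le2E+2\|u-x^*\|^2\le2E+4\alpha^2\tau n\,h(\bar y).$$
Thus $\tau n\,h(\bar y)\le2E$. Condition 3.1 now yields
$$\frac\tau\sigma\operatorname{dist}(\bar y,Y^*)^2\le\frac{6E}{\sigma\nu n}\le6\alpha^2E .$$
Since $\bar z=J(x^*,\bar y)+\frac1n\sum_kc_k$, it follows from (A2) and (3.4) that $e(\bar z)\le8\alpha\sqrt E$.

*Step 3: the last iterate.* For $1\le k\le n$,
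$$|z_k-\bar z|\ge e_k-e(\bar z)\ge e_n-8\alpha\sqrt E .$$
Inserting this and (3.4) into (3.2) gives
$$3\max\{e_n-8\alpha\sqrt E,\,0\}^2\le(1+24\alpha)E .$$
Hence $e_n\le\big(\sqrt{19/48}+\frac1{16}\big)\sqrt E<0.7\sqrt E$. Finally, let $E$ decrease to $\max\{e_0^2,\tau n\delta\}$. ∎

### 3.2 Convergence rate for a general smooth term

Put $M=\|D\|^2I-DD^T\succeq0$ and $\|\eta\|_M^2=\langle\eta,M\eta\rangle$. The initial error is measured by
$$\Delta_0=\|x_0-x^*\|^2+L^{-2}\|D\|^2\operatorname{dist}(y_0,Y^*)^2 .$$
The following estimate is known [4]. We include its short proof because part of it is needed for long steps.

**Lemma 3.2.** *Let $\tau\le1/L$ and $\sigma=1/(\tau\|D\|^2)$. Full steps of length $\tau$ produce a $(\tau,\sigma)$-trajectory, with $J$ the identity and*
$$z_k=(x_k,y_k),\qquad w_k=x_k,\qquad|(u,\eta)|^2=\|u\|^2+\tau^2\|\eta\|_M^2 .$$

*Proof.* A full step maps $(x,y)$ to $(\hat x,y^+)$, where
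$$\hat x=x-\tau\rho,\qquad\rho=\nabla f_2(x)+D^Ty^+.$$
The optimality condition for the proximity operator in (1.3) is
$$D\hat x+\tau M(y-y^+)\in\partial f_1^*(y^+).$$
So for every $\tau>0$ and $\eta\in Y$,
$$G(\hat x,\eta)-G(\hat x,y^+)\le\tau\langle M(y-y^+),y^+-\eta\rangle\le\frac\tau2\big(\|y-\eta\|_M^2-\|y^+-\eta\|_M^2\big).\tag{3.5}$$
If $\tau\le1/L$, smoothness and convexity give
$$G(\hat x,y^+)-G(u,y^+)\le\langle\rho,x-u\rangle-\frac\tau2\|\rho\|^2=\frac{\|x-u\|^2-\|\hat x-u\|^2}{2\tau}.$$
Adding the two inequalities proves (A1). Properties (A2) and (A3) are immediate. ∎

**Theorem 3.2.** *Assume Condition 3.1.*

*(i) Let $\delta=0$. Full steps of constant length $\tau\le1/L$ satisfy*
$$\|x_n-x^*\|^2\le2^{-\lfloor n/N\rfloor}\Delta_0,\qquad N=\Big\lceil C\max\Big\{\frac\kappa{\tau L},\ \chi\tau L\Big\}\Big\rceil .$$
*For $\tau L=\min\{1,\sqrt{\kappa/\chi}\}$ this gives $N=\lceil C\max\{\kappa,\sqrt{\kappa\chi}\}\rceil$.*

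*(ii) After $O((\kappa+\sqrt{\kappa\chi})\log(1/\varepsilon))$ iterations, all iterates of Algorithm 1 satisfy*
$$\|x_n-x^*\|^2\le\max\{\varepsilon\Delta_0,\ C\delta/\mu\}.\tag{3.6}$$
*The implied constant is absolute.*

*Proof.* In Lemma 3.2 we have $\|x_n-x^*\|\le e_n$, $e_0^2\le\Delta_0$ and
$$\frac1{\sigma\nu}=\chi\tau L=\tau\mu\omega^2 .$$
Part (i) follows from Theorem 3.1.

For (ii), regard each stage as the beginning of an infinite trajectory with constant $\tau_j$. The seminorm decreases when $\tau$ is halved, so the error $e_n$ is nonincreasing over the whole run.

Let $j$ be the first stage with $\tau_j\mu\omega\le1$. In this stage Theorem 3.1 applies with $n=\lceil C/(\tau_j\mu)\rceil$, and $\tau_jn\le2C/\mu$. Applying it $k_0$ times gives (3.6) at the end of the stage, and hence at all later times.

By the choice of $j$, we have $1/(\tau_j\mu)\le\max\{\kappa,2\omega\}$. The stage lengths grow geometrically, so stages $0,\dots,j$ contain $O(k_0(\kappa+\omega))$ iterations. ∎

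**Remark 3.2.** The analyses in [1, 2, 5] give $\chi$ where part (i) gives $\chi\tau L$. They therefore show no benefit from taking $\tau$ much smaller than $1/L$. Note also that Algorithm 1 uses neither $\nu$ nor $\delta$, so (ii) holds for all admissible pairs at once.

### 3.3 Convergence rate for least squares

In this subsection $f_2$ is quadratic, with Hessian $Q$. For a $\tau$-cycle, define the polynomials
$$r(t)=W_K(s_Kt),\qquad p(t)=(1-t)r(t),\qquad\phi(t)=\frac{1-p(t)}t .$$

**Lemma 3.3.** *Let $0\le t\le\tau L$. Then*
$$\frac1{1+t}\le r(t)\le1\ \ \text{ if }t\le1,\qquad 0\le r(t)\le\min\Big\{\frac1{1+t},\frac2{t^2}\Big\}\ \ \text{ if }t\ge1.\tag{3.7}$$
*Moreover,*
$$1\le(1+t)\phi(t)\le2,\qquad-2\le p(t)/\phi(t)\le1.\tag{3.8}$$

*Proof.* The product formula for $\sin K\theta$ gives
$$W_K(\sin^2\theta)=\Big(\frac{\sin K\theta}{K\sin\theta}\Big)^4.$$
Hence $W_K(s)\le(K^2s)^{-2}$ on $(0,1]$, and $-W_K'(0)=\Sigma$, where $\Sigma=\frac23(K^2-1)$.

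Up to its first zero, $W_K$ satisfies $1-\Sigma s\le W_K(s)\le e^{-\Sigma s}$. So $1/(2\Sigma)\le s_K\le(\ln2)/\Sigma$, which implies
$$\tfrac34\le K^2s_K\le2 .$$
In particular, $s_Kt\le1$.

Before the first zero of $r$, the function $\log r$ is concave, with $r(0)=1$ and $r(1)=\frac12$. Therefore $1\ge r(t)\ge2^{-t}\ge1/(1+t)$ for $t\le1$. Between $1$ and the first zero, $r(t)\le2^{-t}\le\min\{1/(1+t),2/t^2\}$.

From the first zero on, the number $s=s_Kt$ satisfies $K^2s\ge K^2\sin^2(\pi/K)\ge4$ and $K^2s\ge\frac34t$. There $r(t)\le\min\{1/(3t),16/(9t^2)\}$. This proves (3.7).

It follows that
$$\frac{1-t}{1+t}\le p(t)\le\max\{1-t,0\}\le\frac1{1+t},$$
which gives the first part of (3.8). For $t\le1$ we have $0\le p\le1\le\phi$. For $t\ge1$ we have $p\le0$ and $\phi\ge1/t$, so $|p/\phi|\le t^2r(t)\le2$. The case $t=0$ follows by continuity. ∎

By (3.8), the matrix $B=(I+\tau Q)\phi(\tau Q)$ satisfies $I\preceq B\preceq2I$.

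**Lemma 3.4.** *Let $\tau>0$ and $\sigma=1/(\tau\|D\|^2)$. Let $(x_k,y_k)$ denote the point reached after $k$ $\tau$-cycles. Then*
$$w_k=x_{k-1},\qquad z_k=\big(x_k+\tau\nabla f_2(x_k),\ y_k\big)$$
*define a $(\tau,\sigma)$-trajectory, with*
$$J(u,\eta)=(u-\tau D^T\eta,\ \eta),\qquad|(\xi,\eta)|^2=\|\xi\|_{B^{-1}}^2+\tau^2\|\eta\|_M^2 .$$
*Property (A1) holds even if $f_2$ is not strongly convex.*

*Proof.* Let one cycle map $(x,y)$ to $(x^+,y^+)$, and put $\rho=\nabla f_2(x)+D^Ty^+$. Every update of $x$ in the cycle is a gradient step on the quadratic $G(\cdot,y^+)$. Hence
$$x^+=x-\tau\phi(\tau Q)\rho,\qquad\nabla f_2(x^+)+D^Ty^+=p(\tau Q)\rho.\tag{3.9}$$

Let $\xi=x+\tau\nabla f_2(x)-u+\tau D^T\eta$, and define $\xi^+$ in the same way from $x^+$. By (3.9), $\xi^+=\xi-\tau B\rho$. Using $B\preceq2I$ and convexity, we obtain
$$\begin{aligned}\|\xi\|_{B^{-1}}^2-\|\xi^+\|_{B^{-1}}^2&=2\tau\langle\rho,\xi\rangle-\tau^2\langle\rho,B\rho\rangle\\&\ge2\tau\langle\rho,\ x-u+\tau D^T(\eta-y^+)\rangle\\&\ge2\tau\big(G(x,y^+)-G(u,y^+)\big)+2\tau^2\langle\rho,D^T(\eta-y^+)\rangle .\end{aligned}$$
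Inequality (3.5), with $\hat x=x-\tau\rho$, can be written as
$$\tau^2\big(\|y-\eta\|_M^2-\|y^+-\eta\|_M^2\big)\ge2\tau\big(G(x,\eta)-G(x,y^+)\big)-2\tau^2\langle\rho,D^T(\eta-y^+)\rangle .$$
The sum of these two inequalities is (A1).

Since $B^{-1}\preceq I$, we have $|J(u,0)|\le\|u\|$ and
$$|J(0,\eta)|^2\le\tau^2\|D^T\eta\|^2+\tau^2\|\eta\|_M^2=\tau^2\|D\|^2\|\eta\|^2.$$
This is (A2).

Finally, let $S=(p/\phi)(\tau Q)$. By (3.9),
$$z_k-J(x^*,y_k)=\big(S(x_{k-1}-x^*)+(I-S)(x_k-x^*),\ 0\big).$$
By (3.8), $\|S\|\le2$ and $\|I-S\|\le3$. This proves (A3). ∎

**Theorem 3.3.** *Let $f_2$ be quadratic and assume Condition 3.1.*

*(i) Let $\delta=0$ and $\tau=1/(\mu\sqrt{\kappa\chi})$. The point $x$ reached after $k$ $\tau$-cycles satisfies*
$$\|x-x^*\|^2\le8\kappa^2\,2^{-\lfloor k/N\rfloor}\Delta_0,\qquad N=\lceil C\sqrt{\kappa\chi}\,\rceil .$$
*Each cycle has at most $3+3(\kappa/\chi)^{1/4}$ iterations.*

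*(ii) Algorithm 2 completes a stage at a point satisfying (3.6) within*
$$O\Big(\big(\sqrt{\kappa\chi}+\kappa^{3/4}\chi^{1/4}\big)\log\frac{\kappa\omega}\varepsilon\Big)$$
*iterations, of which $O(\sqrt{\kappa\chi}\,\log(\kappa\omega/\varepsilon))$ are full steps. The implied constants are absolute, and (3.6) also holds at the end of every later stage.*

*Proof.* Define
$$U_\tau(x,y)=\|(I+\tau Q)(x-x^*)\|^2+\tau^2\inf_{y^*\in Y^*}\|y-y^*\|_M^2 .$$
This quantity is nondecreasing in $\tau$. Since $D^Ty^*=-\nabla f_2(x^*)$ and $I\preceq B\preceq2I$, the error of the trajectory in Lemma 3.4 satisfies
$$e^2\le U_\tau\le2e^2,\qquad\|x-x^*\|^2\le U_\tau.\tag{3.10}$$
For $\tau\le1/\mu$ we also have $U_\tau(x_0,y_0)\le4\kappa^2\Delta_0$. Part (i) now follows from Theorem 3.1, because $1/(\tau\mu)=1/(\sigma\nu)=\omega$.

For (ii), the error $e$ does not increase within a stage. By (3.10), a stage therefore multiplies $U_{\tau_j}$ by at most $2$. So $U_{\tau_j}\le2^j\cdot4\kappa^2\Delta_0$ at the start of stage $j$.

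Suppose $2^j\ge\omega$. Then Theorem 3.1 applies with $n=C2^j$, and $\tau_jn=C/\mu$. After $k_1+j$ applications, (3.10) gives
$$\|x-x^*\|^2\le\max\{2^{-k_1}8\kappa^2\Delta_0,\ C\delta/\mu\},$$
which implies (3.6).

The first such stage has $2^j\le2\omega$. Stage $i$ has $(k_1+i)C2^i$ cycles, each with at most $3+3\sqrt{2^{-i}\kappa}$ iterations. Summing over $i\le j$ gives $O((k_1+j)\omega)$ cycles and $O((k_1+j)(\omega+\sqrt{\kappa\omega}))$ iterations. Since $\sqrt{\kappa\omega}=\kappa^{3/4}\chi^{1/4}$, the claim follows. ∎

### 3.4 Lower bounds

Let $\chi\ge1$, and let $\kappa$ exceed a sufficiently large absolute constant. We use the following result of [6], in the form given in [7].

There is a problem (1.1) in Hilbert space with three properties: $f_2$ is quadratic with condition number $\kappa$; $f_1$ is the indicator of a point; and the positive spectrum of $DD^T$ has condition number $\chi$. Consider any method that starts at zero and builds its iterates from gradients, linear combinations and products with $D$ and $D^T$. On this problem it needs $\Omega(\sqrt{\kappa\chi}\log(1/\varepsilon))$ such products to reach $\|x-x^*\|^2\le\varepsilon$.

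By Remark 3.1, Theorem 3.2 is therefore optimal when $\chi\ge\kappa$. The rate per full step in Theorem 3.3(i) is optimal whichever of $\kappa$ and $\chi$ is larger.

Fix $L,\mu,\|D\|$ and $\nu$, with $\delta=0$. Say that a stepsize sequence has *time constant* $T$ if $\|x_n-x^*\|^2=O(e^{-n/T})$, from every starting point, on every problem with these constants and quadratic $f_2$. Hilbert spaces are allowed.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that every sequence with time constant $T$ satisfies the following.*

1. *If $0<\gamma_n\le2/L$ for all $n$, then $T\ge c\kappa$.*
2. *If $\gamma_n=1/L$ and $0\le\lambda_n\le\|D\|^{-2}$ for all $n$, then $T\ge c(\kappa+\chi)$.*
3. *If the sequence is periodic with one nonzero $\lambda_n$ per period, then $T\ge c(\sqrt{\kappa\chi}+\kappa^{3/4}\chi^{1/4})$.*

*Proof.* Take $f_1=0$, $y_0=0$ and $f_2(x)=qx^2/2$ with $q\in[\mu,L]$. Then $x_{n+1}=(1-\gamma_nq)x_n$. The choice $q=\mu$ proves part 1.

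For part 2 we may assume $\chi\ge2$. Take $f_2=\frac L2\|\cdot\|^2$ and $D=\|D\|\operatorname{diag}(1,\chi^{-1/2})$, and let $f_1$ be the indicator of $\{0\}$. Then
$$y_{n+1}=(I-\lambda_nDD^T)y_n,\qquad x_{n+1}=-D^Ty_{n+1}/L .$$
Each step multiplies the second coordinate of $y$ by at least $1-1/\chi$. Together with part 1, this proves part 2.

For part 3, let the period be $P$. Each period uses $O(1)$ products with $D$ and $D^T$, so the cited bound gives $T/P\ge c'\sqrt{\kappa\chi}$ for an absolute $c'>0$.

In the first example, one period multiplies $x$ by a polynomial in $q$ of degree at most $P$ with value $1$ at $q=0$. By the extremal property of Chebyshev polynomials, its modulus at some $q\in[\mu,L]$ is at least
$$\frac1{\cosh P\theta}\ge e^{-P^2\theta^2/2},\qquad\theta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac4{\sqrt\kappa}.$$
Hence $TP\ge\kappa/16$. Multiplying the two bounds gives $T^2\ge c'\kappa^{3/2}\chi^{1/2}/16$. Also $T\ge c'\sqrt{\kappa\chi}$, because $P\ge1$. ∎

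**Remark 3.3.** Thus the classical bound is exact for the classical stepsize, and Theorem 3.2(i) is optimal among all schedules with $\gamma_n\le2/L$. Two questions remain when $\kappa\gg\chi$. We do not know whether a schedule outside the class in part 3 can beat the exponent $3/4$. We also obtain no improvement of the term $\kappa$ for nonquadratic $f_2$.

## 4 Connections to other algorithms

The Chambolle–Pock method (CP) [11] is
$$\begin{cases}x_k=\operatorname{prox}_{\tau f_2}(x_{k-1}-\tau D^Ty_{k-1}),\\ y_k=\operatorname{prox}_{\sigma f_1^*}\big(y_{k-1}+\sigma D(2x_k-x_{k-1})\big).\end{cases}\tag{4.1}$$
The Condat–Vũ method (CV) [21, 22] replaces the first line by
$$x_k=x_{k-1}-\tau\big(\nabla f_2(x_{k-1})+D^Ty_{k-1}\big).$$
In [11], CP is shown to have complexity $O(\omega\log(1/\varepsilon))$ when $f_1^*$ is $\nu$-strongly convex, that is, when $f_1$ is smooth. Growth of the dual objective is enough.

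**Theorem 4.1.** *Let $f_2\in\Gamma_0(\mathbb R^d)$ be $\mu$-strongly convex. Assume Condition 3.1 with $\delta=0$, and let $\tau\sigma\|D\|^2=\frac12$. For CV, assume also that $\nabla f_2$ is $L$-Lipschitz and $\tau L\le\frac12$. Then both methods satisfy*
$$\|x_k-x^*\|^2\le4\cdot2^{-\lfloor k/N\rfloor}\Big(\|x_0-x^*\|^2+\frac\tau\sigma\operatorname{dist}(y_0,Y^*)^2\Big),$$
*where $N=\lceil C\max\{1/(\tau\mu),1/(\sigma\nu)\}\rceil$.*

*For CP, the choice $\tau=1/(\mu\omega)$ gives $N=O(\omega)$. For CV, the choice $\tau=\min\{1/(2L),1/(\mu\omega)\}$ gives $N=O(\kappa+\omega)$.*

*Proof.* Let $J$ be the identity, $z_k=(x_k,y_k)$, $w_k=x_k$ and
$$|(u,\eta)|^2=\|u\|^2-2\tau\langle Du,\eta\rangle+\frac\tau\sigma\|\eta\|^2 .$$
This lies between $\frac12\|u\|^2$ and $2(\|u\|^2+\frac\tau\sigma\|\eta\|^2)$. The optimality conditions of (4.1) give, for $\zeta=(u,\eta)$,
$$\begin{aligned}2\tau\big(G(x_k,\eta)-G(u,y_k)\big)&\le2[z_{k-1}-z_k,\ z_k-\zeta]\\&=|z_{k-1}-\zeta|^2-|z_k-\zeta|^2-|z_k-z_{k-1}|^2 .\end{aligned}$$
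For CV, smoothness adds the term $\tau L\|x_k-x_{k-1}\|^2$ on the right, and the last square absorbs it. So (A1) holds in both cases. Properties (A2) and (A3) are immediate, and Theorem 3.1 applies. ∎

**Table 1.** Bounds for PDFP²O and its variants without momentum. Logarithms are omitted.

| Method | Assumption | Gradients | Uses of $D$, $D^T$, prox |
|---|---|---|---|
| Constant stepsizes [2] | full row rank | $\kappa+\chi$ | $\kappa+\chi$ |
| Random skipping [5], in expectation | full row rank | $\kappa+\chi$ | $\sqrt{\kappa\chi}+\chi$ |
| Silver stepsizes [13] | $D=I$ | $\kappa^{0.786\ldots}$ | $\kappa^{0.786\ldots}$ |
| Algorithm 1 | Condition 3.1 | $\kappa+\sqrt{\kappa\chi}$ | $\kappa+\sqrt{\kappa\chi}$ |
| Algorithm 2 | Condition 3.1, quadratic $f_2$ | $\kappa^{3/4}\chi^{1/4}+\sqrt{\kappa\chi}$ | $\sqrt{\kappa\chi}$ |

## 5 Applications to image restoration

The results of this section are theoretical. We report no numerical experiments.

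### 5.1 Total variation with a strongly convex data term

Consider (1.2) with $A$ injective, as in denoising. The discrete gradient $D$ of an image does not have full row rank, so the linear rates of [1, 2] do not apply.

For anisotropic total variation, $f_1^*$ is the indicator of a box $Y$. Strong convexity of $f_2^*$ gives
$$h(y)\ge\frac1{2L}\|D^T(y-y^*)\|^2,\qquad Y^*=\{y\in Y:D^Ty=D^Ty^*\}.$$
By Hoffman's bound [23], there is a finite $H$ such that $\operatorname{dist}(y,Y^*)\le H\|D^T(y-y^*)\|$ on $Y$. So Condition 3.1 holds with $\delta=0$ and $\chi=H^2\|D\|^2$. For denoising, Algorithm 1 needs $O((1+H\|D\|)\log(1/\varepsilon))$ iterations, and it does not use $H$.

For isotropic total variation, $h$ is a polynomial on the compact semialgebraic set $Y$. The Łojasiewicz inequality [24] gives $h\ge c\operatorname{dist}(\cdot,Y^*)^q$ on $Y$, for some $c>0$ and $q\ge2$. Since $h^{2/q}\delta^{1-2/q}\le h+\delta$, Condition 3.1 holds for every $\delta>0$ with $\nu=2c^{2/q}\delta^{1-2/q}$.

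Taking $\delta=\varepsilon$, we find that Algorithm 1 reaches $\|x_n-x^*\|^2=O(\varepsilon)$ in
$$O\big(\varepsilon^{-(1/2-1/q)}\log(1/\varepsilon)\big)$$
iterations, without using $q$. For every fixed image this improves on the bound $O(\varepsilon^{-1/2})$ for the accelerated schedules in [11, 12].

### 5.2 Computed tomography

In the experiment of [1] the matrix $A$ is underdetermined, so $f_2$ is not strongly convex. Long steps still give a provable gain, now for an average of the iterates.

**Theorem 5.1.** *In (1.2), let $A$ and $D$ be arbitrary and let $f_1$ be $\ell$-Lipschitz. Let $x^*$ be a minimizer with $\|x_0-x^*\|\le R$, and put $\tau=R/(2\ell\|D\|)$. Starting from $(x_0,0)$, take the $2K-2$ primal steps (2.1), and then run $n$ $\tau$-cycles. The mean $\bar w$ of the primal starting points of these cycles satisfies*
$$F(\bar w)-F(x^*)\le\frac{17\,\ell\|D\|R}{n}.$$
*Put $\Lambda_1=\ell\|D\|R$ and $\Lambda_2=LR^2$. Then any accuracy $\varepsilon\le\Lambda_1$ is reached in*
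$$O\big((\Lambda_1+\sqrt{\Lambda_1\Lambda_2})/\varepsilon\big)$$
*iterations.*

*Proof.* Since $f_1$ is Lipschitz, there is a saddle point $(x^*,y^*)$, and $\|\eta\|\le\ell$ for all $\eta\in Y$. Put $g(t)=(1-r(t))/t$. The first cycle starts at the point $w_1$ with
$$w_1-x^*=r(\tau Q)(x_0-x^*)+\tau g(\tau Q)D^Ty^* .$$
By (3.7), both $(1+t)r(t)$ and $(1+t)g(t)$ lie in $[0,2]$.

In the notation of Lemma 3.4, for $\eta\in Y$,
$$z_0-J(x^*,\eta)=\big((I+\tau Q)(w_1-x^*)+\tau D^T(\eta-y^*),\ -\eta\big).$$
The first component has norm at most $2R+4\tau\|D\|\ell=4R$. Hence
$$|z_0-J(x^*,\eta)|^2\le16R^2+\tau^2\|D\|^2\ell^2\le17R^2 .$$

Sum (A1) with $u=x^*$. Convexity and $G(x^*,y_k)\le F(x^*)$ give
$$G(\bar w,\eta)-F(x^*)\le\frac{17R^2}{2\tau n}.$$
Taking the supremum over $\eta\in Y$ proves the first claim. The run has at most $(n+1)(3+3\sqrt{\tau L})$ iterations, and $\tau L=\Lambda_2/(2\Lambda_1)$. This proves the second claim. ∎

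By contrast, any schedule with $\gamma_n\le2/L$ needs $\Omega(\Lambda_2/\varepsilon)$ iterations in the worst case. To see this, take $f_1=0$, $f_2(x)=Lx^2/(8N)$ and $(x_0,y_0)=(R,0)$. The first $N$ iterates are all at least $R/2$, so every average of them has error at least $\Lambda_2/(32N)$. When the data term dominates, long steps therefore save a factor of order $\sqrt{\Lambda_2/\Lambda_1}$.
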